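# Open-World Concept Sketching Is Undecidable with Two Holes

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept sketch is an $\mathcal{ALC}$ concept with holes, each occurring once, that are to be filled so that the result fits labeled examples. Existing algorithms for sketches assume closed-world examples and a given bound on the size of the fillers. We study what happens when both assumptions are dropped. We use the *strong* open-world semantics, in which positive examples must entail the completed concept and negative examples must entail its negation. The boundary of decidability then lies exactly between one and two subconcept holes. With one, fitting is NExpTime-complete under general $\mathcal{ALC}$ ontologies, and fillers of exponential size suffice. With two, it is undecidable, already for a fixed sketch, one role name, the empty ontology, one positive example and one negative example. A single concept name separates the examples in these instances, yet no computable function of their size bounds the smallest fillers. For tree-shaped examples, the problem is NExpTime-complete with any number of holes.

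## 1 INTRODUCTION

A description logic (DL) concept learner receives labeled individuals and searches for a concept that tells the positive ones from the negative ones. *Refinement-based* learners specialize a candidate step by step [Fanizzi et al., 2008, Lehmann and Hitzler, 2010]. *SAT-based* learners try increasing size bounds until a fitting concept appears [ten Cate et al., 2023].

Wu et al. [2026] let an expert guide this search with a *concept sketch*, a partial concept whose holes stand for subconcepts or constructors. Their algorithms and sample bounds rest on two assumptions. Examples are fully specified finite interpretations, and the subconcept holes come with a size bound $b$. They leave reasoning under ontologies to future work. In the closed world, decidability does not depend on $b$, because a hole has only finitely many possible extensions. For sketches of temporal formulas, completion without a size bound is in NP [Lutz et al., 2023].

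Ontologies call for an open-world reading of the data, and there are two established ways to treat a negative example in that setting. Under *weak* separability it must fail to entail the concept. Under *strong* separability it must entail the negation. Without a sketch, the strong version is well understood. It is ExpTime-complete for $\mathcal{ALCI}$ [Funk et al., 2019, Jung et al., 2022], and for $\mathcal{ALC}$ it is decidable even when the vocabulary of the concept is restricted [Jung et al., 2021].

Unknown subconcepts also appear in unification [Baader and Narendran, 2001]. Wolter and Zakharyaschev [2008] proved unification undecidable in the presence of nominals or the universal modality. Pawlowski [2026] recently did so for the modal logic K, that is, for $\mathcal{ALC}$ with one role. His formula uses its variable many times and in both polarities, whereas a sketch uses each hole once. This restriction matters: whether a sketch can be made equivalent to a given concept is decidable, by Theorem 4.2 below.

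This leaves the question a learner faces when no completion has turned up at the current bound: *can it tell whether raising the bound will ever help?*

**Contributions.** We answer this question for $\mathcal{ALC}$ under the strong semantics.

1. **Two holes are undecidable.** This holds for a fixed sketch in which both holes occur once and positively, with one role name, no ontology, and one example of each label (Theorem 5.1).
2. **The size bound cannot be computed.** For that sketch, no computable function of the size of the examples bounds the smallest fillers, although a concept of size 1 fits the same examples (Corollary 5.7).
3. **The threshold is exact.** With one subconcept hole, fitting is NExpTime-complete under general ontologies (Theorem 4.1). The same holds with any number of holes if the examples are tree-shaped (Theorem 4.2).

The undecidability proof shares two ingredients with Pawlowski [2026]. One is a reduction from a word problem through a model with a hub. The other is a modally definable quasi-kernel, which goes back to Chvátal and Lovász [1974] and Erdős and Soukup [2009]. What is new is that all constraints are expressed by suffixes of a single chain of quantifiers, and that the examples make two single occurrences do the work of a repeated variable.

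## 2 PRELIMINARIES

We use the standard syntax and semantics of $\mathcal{ALC}$ over a finite signature $\Sigma$ [Baader et al., 2017]. We write $\exists r^k$ and $\forall r^k$ for $k$ nested quantifiers, and $C\sqsubseteq D$ when the inclusion holds in all interpretations. We often use the following fact. Adding new elements to an interpretation, together with edges that start at new elements, does not change which concepts the old elements satisfy.

A *TBox* $\mathcal T$ is a finite set of concept inclusions. An *ABox* $\mathcal A$ is a finite set of assertions $C(a)$ and $r(a,a')$. An *example* is a pair $(\mathcal A,a)$. It is *tree-shaped* if its role assertions form a directed tree on its individuals, with root $a$ and no parallel edges.

**Definition 2.1** (Strong fitting). A concept $C$ *fits* the examples $(P,N)$ under $\mathcal T$ if $\mathcal T,\mathcal A\models C(a)$ for all $(\mathcal A,a)\in P$, and $\mathcal T,\mathcal A\models\neg C(a)$ for all $(\mathcal A,a)\in N$.

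Interpretations may be infinite. Since $\mathcal{ALC}$ has the finite model property, admitting only finite ones gives the same notion.

The *canonical model* has the maximal satisfiable sets of concepts as its elements. It has an $r$-edge from $x$ to $y$ iff $\exists r.C\in x$ for all $C\in y$. We need its standard properties [Blackburn et al., 2001].

**Proposition 2.2** (Canonical model). *Each element satisfies exactly the concepts it contains, and each finitely satisfiable set of concepts is contained in an element. If $\exists r.(C_1\sqcap\dots\sqcap C_k)\in x$ for all finite subsets $\{C_1,\dots,C_k\}$ of a set $S$, then some $r$-successor of $x$ contains $S$.*

## 3 OPEN-WORLD CONCEPT SKETCHES

Following Wu et al. [2026], a *sketch* $\psi$ over $\Sigma$ is a concept with holes, each occurring exactly once. A *completion* $\sigma$ replaces each Type-0 hole $?^0_i$ by a concept over $\Sigma$, its *filler*. It replaces each Type-1 hole by $\neg$, $\exists r$, $\forall r$ or the identity, and each Type-2 hole by $\sqcap$ or $\sqcup$. The result is written $\psi[\sigma]$. We put no bound on the size of fillers.

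**Definition 3.1** (Strong sketch fitting). Given $\Sigma$, $\mathcal T$, $\psi$ and $(P,N)$, decide whether some $\psi[\sigma]$ fits $(P,N)$ under $\mathcal T$.

The rest of this section prepares the upper bounds. Type-1 and Type-2 holes can be guessed, so we assume that all holes have Type 0. Let $n$ be the input size.

Let $\mathrm{cl}$ consist of the concept names, the subconcepts of $\mathcal T$ and of the examples, and the hole-free subexpressions of $\psi$. In Sections 3 and 4, an *element* is an element of a model of $\mathcal T$. Its *type* is the set of concepts in $\mathrm{cl}$ that it satisfies.

**Lemma 3.2** (Surgery). *The following operations preserve types, and hence yield models of $\mathcal T$.*

1. *Identify two elements of the same type.*
2. *Add an $r$-edge from $x$ to an element that has the type of some $r$-successor of $x$.*
3. *For each role $r$ and each $r$-successor $y$ of $x$, choose an element $y^*$ of the same type as $y$. Add to the disjoint union of their models a new element with the concept names of $x$ and with the corresponding edges to the $y^*$. The new element has the type of $x$.*

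*Proof.* Use induction on the concepts in $\mathrm{cl}$. Each operation keeps an element's concept names and, for each role, the set of types of its successors. □

The *depth* of a subexpression of $\psi$ is the number of quantifiers above it. Let $\Theta_j$ consist of $\mathrm{cl}$ and the subexpressions $\exists r.\varphi$ and $\forall r.\varphi$ at depth $j$. A completion $\sigma$ is *tabular* if each hole at depth $j$ is filled by a Boolean function of the concepts $\varphi[\sigma]$, $\varphi\in\Theta_j$. The function is given by a truth table and written in disjunctive normal form. Members of $\Theta_j$ contain only deeper holes, so any choice of tables defines a completion.

**Lemma 3.3** (Tabular completions). *Tabular fillers have size $2^{O(n^2)}$, and size $2^{O(n)}$ if there is one hole. The existence of a fitting tabular completion is decidable in NExpTime.*

*Proof.* Each depth that contains a hole multiplies the size by $2^{O(n)}$.

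For the algorithm, guess the tables and regard the holes as fresh concept names. Run standard type elimination [Baader et al., 2017] on the subexpressions of the input, first discarding all candidate types that violate a table. This is correct because the models of $\mathcal T$ that obey the tables are exactly those in which each hole has the extension of its filler. Each entailment in Definition 2.1 is then decided by trying all assignments of surviving types to the individuals. Everything after the guess takes exponential time. □

## 4 DECIDABLE CASES

**Theorem 4.1** (One hole). *Strong sketch fitting with one Type-0 hole is NExpTime-complete. If a fitting completion exists, there is one whose filler has size $2^{O(n)}$.*

*Proof.* *Membership.* We show that a fitting filler $C$ can be replaced by a concept $C^*$ that describes a set of types. Lemma 3.3 then applies.

Put $\psi$ in negation normal form. By negating $\psi$ and exchanging $P$ and $N$ if necessary, assume that the outermost quantifier above the hole, if there is one, is existential. A negation directly above the hole can be absorbed into the filler, so we may assume that $\psi$ is monotone in the hole.

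First suppose that the hole has depth 0. Let $C^*$ describe the types that $a$ takes in models of $\mathcal T$ and $\mathcal A$, for $(\mathcal A,a)\in P$. By monotonicity, the positive examples entail $\psi[C^*]$. The individual of a negative example never takes such a type. Otherwise Lemma 3.2(1), applied to a disjoint union, would give an element that satisfies both $\psi[C]$ and $\neg\psi[C]$. By monotonicity, the negative examples entail $\neg\psi[C^*]$.

Now suppose that the hole has positive depth. Let $C^*$ describe the types of the elements that satisfy $C$. Then $C$ implies $C^*$ under $\mathcal T$, so the positive examples entail $\psi[C^*]$.

We claim that, for each subexpression $\varphi$ containing the hole and each element $x$ of $\varphi[C^*]$, some element $x^*$ of the same type satisfies $\varphi[C]$. For the hole itself, this is the definition of $C^*$. For $\sqcap$ and $\sqcup$, the other argument belongs to $\mathrm{cl}$, so its truth depends only on the type. For a quantified expression with body $\varphi'$, apply Lemma 3.2(3). Take $y^*$ from the induction hypothesis when $y$ satisfies $\varphi'[C^*]$, and take $y^*=y$ otherwise.

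Suppose that $a$ satisfies $\psi[C^*]$ in a model of a negative example $(\mathcal A,a)$. The sketch is a monotone Boolean combination of members of $\mathrm{cl}$ and one expression $\exists r.\varphi$. Since $a$ fails $\psi[C]$, it has an $r$-successor $y$ in $\varphi[C^*]$. Add a disjoint copy of the model of $y^*$ and an $r$-edge from $a$ to $y^*$. By Lemma 3.2(2), the result is a model of $\mathcal T$ and $\mathcal A$ in which $a$ satisfies $\psi[C]$. This is a contradiction.

*Hardness* is proved in Appendix A. □

**Theorem 4.2** (Tree-shaped examples). *For tree-shaped examples and any number of holes, strong sketch fitting is NExpTime-complete, and fillers of size $2^{O(n^2)}$ suffice.*

*Proof.* Hardness is again proved in Appendix A. For membership, roll each example up into a single assertion $C(a)$, and let $\sigma$ be a fitting completion.

The *$j$-profile* of an element under $\sigma$ is the set of $\varphi\in\Theta_j$ for which it satisfies $\varphi[\sigma]$. For each $j$-profile $\pi$ that occurs, fix an element $e_{j,\pi}$ with that profile. Define a tabular completion $\sigma'$ as follows. The table of a hole at depth $j$ accepts $\pi$ iff $\pi$ occurs and $e_{j,\pi}$ satisfies the hole's filler under $\sigma$.

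We claim that for every $j$ and every element $x$, there is an element $x^*$ of the same type such that

$$x\text{ satisfies }\varphi[\sigma']\iff x^*\text{ satisfies }\varphi[\sigma]$$

for all subexpressions $\varphi$ at depth $j$. Beyond the depth of $\psi$, take $x^*=x$.

For the step from $j+1$ to $j$, apply Lemma 3.2(3) to $x$, with the elements $y^*$ given by the induction hypothesis. The $j$-profile $\pi$ of the new element under $\sigma$ equals that of $x$ under $\sigma'$. Take $x^*=e_{j,\pi}$. The equivalence holds on $\Theta_j$ by this choice, and on the holes at depth $j$ by the definition of the tables. Every subexpression at depth $j$ is a Boolean combination of these.

The example concepts belong to $\mathrm{cl}$, so the case $j=0$ shows that $\sigma'$ fits. Now apply Lemma 3.3. □

Taking $C(a)$ as the positive example and $\neg C(a)$ as the negative one, Theorem 4.2 decides whether a sketch has a completion equivalent to $C$. Table 1 places both theorems beside the main result.

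Table 1: Strong sketch fitting without a size bound.

| Type-0 holes | Examples | Complexity | Sufficient filler size | Reference |
|---|---|---|---|---|
| one | arbitrary | NExpTime-complete | $2^{O(n)}$ | Theorem 4.1 |
| any number | tree-shaped | NExpTime-complete | $2^{O(n^2)}$ | Theorem 4.2 |
| two | acyclic | undecidable | no computable bound | Theorem 5.1 |

## 5 UNDECIDABILITY

**Theorem 5.1** (Two holes). *There is a fixed sketch $\psi$ for which strong sketch fitting under the empty TBox is undecidable. It uses one role name and has exactly two holes, both of Type 0 and neither under a negation. It suffices to allow one positive example, an acyclic ABox of atomic assertions, together with the fixed negative example $(\{\neg\mathit{Pos}(a^-)\},a^-)$.*

We reduce from the word problem. By Novikov [1955] and Boone [1959], there is a finitely presented group $G$ for which it is undecidable whether a given word equals 1. Fix such a presentation. Let $\Omega$ consist of its generators and their formal inverses, with inversion written $\alpha\mapsto\bar\alpha$. Let $\mathcal R\subseteq\Omega^*$ be the set of relators. The input to the reduction is a word $v\in\Omega^*$.

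### 5.1 ENCODING THE GROUP BY SUFFIXES

The *letters* are the members of $\Omega\cup\{s,t\}$, used as concept names. The other concept names are $A,A',B,E,H,M_1,M_2,M_3,\mathit{On}$ and $\mathit{Pos}$. The only role name is $r$.

For a letter $\ell$, write $x\xrightarrow{\ell}y$ if there is an $r$-path $x,m_1,m_2,y$ in which $m_2$ satisfies $\ell$. Extend this notation to words by composition. The corresponding operators are

$$\langle\varepsilon\rangle C=C,\qquad \langle\ell w\rangle C=\exists r^2.(\ell\sqcap\exists r.\langle w\rangle C),\qquad [w]C=\neg\langle w\rangle\neg C.$$

We also write $\Diamond_kC=\bigsqcup_{j=0}^k\exists r^{3j}.C$.

Define words $w_0=\varepsilon$ and $w_i=f_iw_{i-1}$ for $1\le i\le q$, from the following blocks:

- $f_1=f_2=s$.
- $f_3,\dots,f_k$ list the words $\alpha s\bar\alpha s$ for $\alpha\in\Omega$ and $\rho s$ for $\rho\in\mathcal R$.
- $f_{k+1}=ts$.
- $f_{k+2}=f_{k+3}=\tau$, where $\tau=w_{k+1}s$.
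- $f_{k+4},\dots,f_q$ list the word $s$ and the words $\alpha s$ for $\alpha\in\Omega$.

Every block ends in $s$. Put $L=|w_q|+1$. On group elements, $s$ is meant to be equality and $\tau$ the universal relation.

Call the words in $\Omega\cup\{s,\tau\}$ *moves*. Let $\Gamma$ be the conjunction of

$$\neg(A\sqcap A'),\qquad \neg A\sqcup[s]A,\qquad \langle u\rangle\top\sqcap[u]E\quad\text{for every move }u.$$

Put $C_v=E\sqcap A\sqcap\langle v\rangle A'$. An element $y$ is *closed* if, for all $i$ and $x$,

$$y\xrightarrow{w_i}x\quad\text{implies}\quad x\xrightarrow{s}y.$$

It is *good* if it is closed and satisfies $E\sqcap\Gamma$.

**Lemma 5.2** (Local goodness suffices). *Let $o$ satisfy $C_v$. Suppose that every element of $E$ reachable from $o$ by a path of length $3j$, for some $j\le L^2$, is good. Then $v\ne1$ in $G$.*

*Proof.* A move has at most $L$ letters. By induction using $\Gamma$, every element within $L$ moves of $o$ is therefore good. All elements to which we apply goodness below are within $L$ moves of $o$.

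*The relation $\tau$.* For $i>k$, write $w_i=u_iw_{k+1}$, where $u_i$ is a sequence of fewer than $L$ moves. For good $y$ and $y'$,

$$y\xrightarrow{u_i}y'\quad\text{implies}\quad y'\xrightarrow{\tau}y.\tag{1}$$

Indeed, $\Gamma$ gives an $x$ with $y'\xrightarrow{w_{k+1}}x$, and $x\xrightarrow{s}y$ because $y$ is closed. The words $u_{k+1},u_{k+2},u_{k+3}$ are $\varepsilon,\tau,\tau\tau$. Hence (1) makes $\xrightarrow{\tau}$ an equivalence relation on good elements.

Let $S=\{y\mid o\xrightarrow{\tau}y\}$. This set contains $o$, and its elements are good. Suppose that $y\in S$ and $y\xrightarrow{f_i}y'$ with $i\ge k+4$. Use $\Gamma$ to choose $z$ with $y'\xrightarrow{u_{i-1}}z$. By (1), both $z\xrightarrow{\tau}y$ and $z\xrightarrow{\tau}y'$, so $y'\in S$.

Thus $S$ is closed under $s$ and under each $\alpha s$. Since $w_0=\varepsilon$, the relation $\xrightarrow{s}$ is reflexive on good elements. So $S$ is also closed under each $\alpha\in\Omega$.

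*The relation $s$.* The words $w_0,w_1,w_2$ are $\varepsilon,s,ss$. Hence $\xrightarrow{s}$ is an equivalence relation $\sim$ on $S$. Suppose that $y\in S$ and $y\xrightarrow{f_i}y'$ with $3\le i\le k$. Choose $z$ with $y'\xrightarrow{w_{i-1}}z$. As $y$ and $y'$ are closed, $y\sim z\sim y'$. By reflexivity, paths from $S$ labeled $\alpha s\bar\alpha$ or $\rho\in\mathcal R$ also join equivalent elements.

*The action.* Let $x\sim x'$, $x\xrightarrow{\alpha}y$ and $x'\xrightarrow{\alpha}y'$. Choose $z$ with $y\xrightarrow{\bar\alpha}z$. Then $z\sim x\sim x'$, so $y\xrightarrow{\bar\alpha s\alpha}y'$, and therefore $y\sim y'$. Each $\alpha$ thus induces a total function on $S/{\sim}$. The words $\alpha\bar\alpha$ and the relators induce the identity, so $G$ acts on $S/{\sim}$.

There is an $o'$ in $A'$ with $o\xrightarrow{v}o'$. If $v=1$, then $o\sim o'$, so $o'$ also satisfies $A$. This contradicts $\Gamma$. □

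For the converse we build a model. Write $w_{k+1}=\ell_1\cdots\ell_m$, so that $\ell_1=t$. Take the graph with *vertices* $G\cup\{h_1,\dots,h_m\}$ and the following edges, for all $g\in G$, $\alpha\in\Omega$ and $2\le j\le m$:

$$g\xrightarrow{\alpha}g\alpha,\qquad g\xrightarrow{s}g,\qquad g\xrightarrow{t}h_1,\qquad h_{j-1}\xrightarrow{\ell_j}h_j,\qquad h_m\xrightarrow{s}g.$$

Turn this graph into an interpretation $\mathcal M$. For each letter $\ell$ and vertex $y$, add two elements forming an $r$-path $(\ell,y,1),(\ell,y,2),y$. For each edge $x\xrightarrow{\ell}y$, add an $r$-edge from $x$ to $(\ell,y,1)$. Concept names hold exactly as follows:

- Every vertex satisfies $B$ and all letters.
- The vertices in $G$ satisfy $E$. The identity satisfies $A$, and the value of $v$ satisfies $A'$.
- Each $(\ell,y,1)$ satisfies $H$.
- Each $(\ell,y,2)$ satisfies $\ell$ and $E$.

On vertices, the relations $\xrightarrow{\ell}$ of $\mathcal M$ are those of the graph.

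**Lemma 5.3** (The intended model). *If $v\ne1$, then every $g\in G$ is good in $\mathcal M$.*

*Proof.* From any $g\in G$, the word $w_{k+1}$ leads exactly to $h_m$, so $\tau$ leads exactly to the elements of $G$. Thus every move is possible at $g$ and stays in $G$. The only $s$-successor of $g$ is $g$, and $A$ and $A'$ are disjoint. This gives $\Gamma$.

From $g$, the word $w_i$ leads only to $g$ if $i\le k$, and only to $h_m$ if $i>k$. Both vertices have an $s$-edge to $g$, so $g$ is closed. □

### 5.2 ESCAPING CONCEPTS

Call a concept $Z$ *escaping* if

$$Z\sqsubseteq E\sqcap\bigsqcup_{i=0}^q\langle w_i\rangle[s]\neg Z.$$

No closed element satisfies an escaping concept, so such a concept certifies a failure of closedness. The next lemma merges any finite number of certificates at a cost independent of that number. It adapts the quasi-kernel construction of Pawlowski [2026, Lemma 3.7].

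**Lemma 5.4** (Merging). *For escaping concepts $C_1,\dots,C_p$, there is an escaping concept $Z$ with $C_i\sqsubseteq\Diamond_{2L}Z$ for all $i$.*

*Proof.* Define $K_i$ for increasing $i$, and then $Z_i$ for decreasing $i$, by

$$K_i=C_i\sqcap\neg\Diamond_L\bigsqcup_{j<i}K_j,\qquad Z_i=K_i\sqcap\neg\Diamond_L\bigsqcup_{j>i}Z_j.$$

Let $Z=\bigsqcup_iZ_i$. Then $C_i\sqsubseteq\Diamond_L\bigsqcup_jK_j$ and $K_j\sqsubseteq\Diamond_LZ$, which gives the required inclusions.

Let $y$ satisfy $Z_i$. Since $C_i$ is escaping, $y$ satisfies $E$, and some word among $w_0,\dots,w_q$ leads from $y$ to an element $x$ of $[s]\neg C_i$. Let $x\xrightarrow{s}z$. Then $z$ fails $Z_i$. Moreover, $z$ is within the range of $\Diamond_L$ from $y$. So it fails $K_j$, and hence $Z_j$, for $j<i$, and it fails $Z_j$ for $j>i$. Thus $x$ satisfies $[s]\neg Z$. □

Put $d=L^2+2L$. This number does not depend on $v$.

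**Lemma 5.5** (One certificate). *If $v=1$, there is an escaping concept $Z$ with $C_v\sqsubseteq\Diamond_d((E\sqcap\neg\Gamma)\sqcup Z)$.*

*Proof.* For every concept $C$, the concept $\widehat C=E\sqcap C\sqcap\bigsqcup_i\langle w_i\rangle[s]\neg C$ is escaping, because $\neg C\sqsubseteq\neg\widehat C$. Suppose that the set

$$\{C_v,\ \neg\Diamond_{L^2}(E\sqcap\neg\Gamma)\}\ \cup\ \{\neg\Diamond_{L^2}\widehat C\mid C\text{ a concept}\}$$

is finitely satisfiable. Then it holds at an element $o$ of the canonical model. Let $y$ be an element of $E$ within the range of $\Diamond_{L^2}$ from $o$. Then $y$ satisfies $\Gamma$ and no $\widehat C$.

Let $y\xrightarrow{w_i}x$. For every $C\in y$ we have $\langle s\rangle C\in x$, since otherwise $y$ would satisfy $\widehat C$. The set $y$ is closed under conjunction. So two applications of Proposition 2.2 give an $r$-path $x,m_1,m_2$ such that $m_2$ contains $s\sqcap\exists r.C$ for all $C\in y$. Hence $m_2$ has an $r$-edge to $y$, and $x\xrightarrow{s}y$. Every such $y$ is therefore good, contradicting Lemma 5.2.

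Consequently $C_v\sqsubseteq\Diamond_{L^2}((E\sqcap\neg\Gamma)\sqcup\widehat C_1\sqcup\dots\sqcup\widehat C_p)$ for finitely many concepts $C_i$. Apply Lemma 5.4 to the $\widehat C_i$. □

### 5.3 THE SKETCH AND THE EXAMPLES

Let $U=s^{d-|w_q|}w_q$, a word of length $d$. Since every block ends in $s$, each $sw_i$ is a suffix of $U$. The core of the sketch is

$$\chi=\langle U\rangle\theta,\qquad \theta=\bigl(B\sqcup\exists r^2.(E\sqcap{?^0_1})\bigr)\sqcap\bigl(H\sqcup\forall r^2.{?^0_2}\bigr).$$

We write $X$ and $Y$ for the two fillers, and keep the names $\chi$ and $\theta$ for the completed expressions. The name $B$ switches off the first hole, and $H$ switches off the second.

A *test* consists of an ABox, a set of its individuals called *entry points*, and a concept called its *guard*. The pair $(X,Y)$ *passes* the test if, in every model of the ABox in which all entry points satisfy the guard, some entry point satisfies $\chi$. Entry points at different places on one path make $\chi$ evaluate its holes at different distances from the end of that path.

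A *ramp* of length $e$ is the ABox consisting of an $r$-path $p_e,\dots,p_0$, with every letter asserted at every individual. We use three tests.

**Test 1.** The ABox is a ramp of length $3d$. The entry points are $p_{3d}$ and $p_{3(d-|w_i|-1)}$ for $0\le i\le q$. The guard is

$$D_1=\forall r^{3d}.(B\sqcap\forall r^2.\neg B).$$

**Test 2.** The ABox is a ramp of length $3d+1$, together with $B(p_0)$ and $H(p_1)$. The entry points are $p_{3d}$ and $p_{3d+1}$. The guard is

$$D_2=\forall r^{3d}.\bigl(\neg B\sqcup\forall r.(E\sqcap s\sqcap\neg B\sqcap\forall r.B)\bigr).$$

**Test 3.** The ABox is a ramp of length $3d+2$, together with $E(p_0)$, $A(p_0)$ and a further $r$-path of length $3|v|$ from $p_0$. On that path, the $i$-th letter of $v$ is asserted at position $3i-1$, and $A'$ is asserted at the end. Thus $p_0$ satisfies $C_v$ in every model. The entry points are $p_{3j+2}$ for $0\le j\le d$. The guard $D_3$ is the conjunction of

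$$\forall r^{3d}.\bigl(H\sqcap\forall r^2.(B\sqcap(\neg E\sqcup\Gamma))\bigr)$$

and of $\forall r^{3i+2}.\ell$ for all letters $\ell$ and all $0\le i<d$.

No guard depends on $v$. The sketch is

$$\psi=(\mathit{Pos}\sqcap\neg\mathit{Sel})\ \sqcup\ \bigl((\mathit{Pos}\sqcup\forall r^2.D_0)\sqcap\exists r.(\mathit{On}\sqcap\exists r.\chi)\bigr),$$

where

$$D_0=\forall r^{3d}.(\neg B\sqcap\neg H),\qquad \mathit{Sel}=\bigsqcup_{i=1}^3\forall r.\bigl(\neg M_i\sqcup(\mathit{On}\sqcap\forall r.D_i)\bigr).$$

The positive example is $(\mathcal A_v,a^+)$. The ABox $\mathcal A_v$ contains $\mathit{Pos}(a^+)$ and disjoint copies of the three test ABoxes. For each entry point $p$ of Test $i$, it also has a new individual $e_p$ with assertions $r(a^+,e_p)$, $M_i(e_p)$ and $r(e_p,p)$. The negative example is the one stated in Theorem 5.1.

**Lemma 5.6** (What the examples require). *The completion $(X,Y)$ fits the two examples iff it passes all three tests and $E\sqcap X\sqcap Y$ is unsatisfiable.*

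*Proof.* *The positive example.* Suppose that all tests are passed, and take a model of $\mathcal A_v$. If $a^+$ fails $\mathit{Sel}$, it satisfies the first disjunct of $\psi$. Otherwise, for some $i$, all entry points $p$ of Test $i$ satisfy $D_i$ and all their $e_p$ satisfy $\mathit{On}$. One of these entry points satisfies $\chi$, so $a^+$ satisfies the second disjunct.

Conversely, take a model witnessing the failure of Test $i$. Add the remaining individuals of $\mathcal A_v$ as new elements, with just their asserted facts. In addition, make $\mathit{On}$ true at the $e_p$ of Test $i$. Then $a^+$ satisfies $\mathit{Sel}$ and fails $\exists r.(\mathit{On}\sqcap\exists r.\chi)$, so it fails $\psi$.

*The negative example.* Suppose that $a^-$ satisfies $\psi$. Then some element satisfies $D_0\sqcap\chi$. Hence some element satisfies $\theta\sqcap\neg B\sqcap\neg H$, and so some element satisfies $E\sqcap X\sqcap Y$.

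Conversely, given an element of $E\sqcap X\sqcap Y$, attach a new path of length $3d+4$ from $a^-$ to it. Label the new elements with exactly the letters and $\mathit{On}$. Then $a^-$ satisfies $\neg\mathit{Pos}$ and $\psi$. □

### 5.4 PROOF OF THEOREM 5.1

We show that a fitting completion exists iff $v=1$.

**Suppose that $v=1$.** Take $Z$ from Lemma 5.5, and set

$$X=(B\sqcap Z)\sqcup(\neg B\sqcap s\sqcap\exists r.Z),\qquad Y=\neg X.$$

Thus $X$ records $Z$ twice: at the element itself, and one step earlier on each incoming $s$-edge. Test 3 reads the first record, Test 1 reads the second, and Test 2 connects them. Clearly $E\sqcap X\sqcap Y$ is unsatisfiable. For each test, take a model in which all entry points satisfy the guard.

*Test 1.* Every element of $B\sqcap(\forall r^2.\neg B)\sqcap[s]\neg Z$ satisfies $\theta$. By $D_1$, it suffices to find a $U$-path from an entry point to an element of $[s]\neg Z$. If $p_0$ is such an element, use the ramp from $p_{3d}$.

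Otherwise, $p_0\xrightarrow{s}y$ for some $y$ in $Z$. Since $Z$ is escaping, $y\xrightarrow{w_i}x$ for some $i$ and some $x$ in $[s]\neg Z$. As $sw_i$ is a suffix of $U$, we obtain $p_{3(d-|w_i|-1)}\xrightarrow{U}x$.

*Test 2.* The two entry points have $U$-paths to $p_0$ and $p_1$, respectively. If $p_0$ satisfies $\forall r^2.Y$, it satisfies $\theta$. Otherwise there is an $r$-path $p_0,z,y$ with $y$ in $X$. By $D_2$, the element $y$ satisfies $B$, and hence $Z$. By $D_2$ again, $z$ then satisfies $E\sqcap X$. So $p_1$ satisfies $\theta$.

*Test 3.* By Lemma 5.5, a path of length $3j$ with $j\le d$ leads from $p_0$ to an element $y$ of $(E\sqcap\neg\Gamma)\sqcup Z$. Prefix this path with the ramp from the entry point $p_{3(d-j)+2}$. The resulting path has length $3d+2$.

By $D_3$, the element $y$ satisfies $B$ and fails $E\sqcap\neg\Gamma$. So it satisfies $Z$, and hence $E\sqcap X$. Also by $D_3$, the first $3d$ edges form a $U$-path that ends in an element of $H$. That element satisfies $\theta$.

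By Lemma 5.6, the completion fits.

**Suppose that $v\ne1$.** Assume that some completion $(X,Y)$ fits. By Lemma 5.6, it passes the tests, and no element of $E$ satisfies both $X$ and $Y$. We attach ramps to $\mathcal M$, which does not change $X$ or $Y$ on $\mathcal M$. New ramp elements satisfy the letters and otherwise only the names specified below. Fix $g\in G$ and write $z_g=(s,g,2)$.

*Step 1: $z_g$ fails $X$.* Add the ramp of Test 1, make $B$ true at $p_0$, and add an edge from $p_0$ to $(s,g,1)$. Every path of length $3d$ from an entry point ends at $p_0$ or at a vertex. These elements satisfy $B\sqcap\neg H\sqcap\forall r^2.\neg B$. So the guard holds, and some entry point satisfies $\chi$.

If that entry point is $p_{3d}$, then $p_0$ satisfies $\forall r^2.Y$, so $z_g$ satisfies $Y$. Otherwise the witnessing $U$-path ends with $p_0\xrightarrow{s}g\xrightarrow{w_i}x$, where $x$ satisfies $\forall r^2.Y$. By Lemma 5.3, $g$ is closed, so $x\xrightarrow{s}g$. Hence $z_g$ lies two steps below $x$ and again satisfies $Y$. Since $z_g$ satisfies $E$, it fails $X$.

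*Step 2: $g$ fails $X$.* Add the ramp of Test 2, with $B$ at $p_0$ and $H$ at $p_1$, and add an edge from $p_0$ to $z_g$. Both entry points satisfy $D_2$, so $p_0$ or $p_1$ satisfies $\theta$. The only element two steps below $p_1$ is $z_g$, so $p_1$ fails $\theta$ by Step 1. Thus $p_0$ satisfies $\forall r^2.Y$. Therefore $g$ satisfies $Y$ and fails $X$.

*Step 3: Test 3 fails.* Interpret $p_0$ as the identity of $G$, and the path for $v$ as the corresponding path in $\mathcal M$. Add the rest of the ramp as new elements satisfying $H$. On any path from an entry point, the following hold:

- Each position $3i+2$ is a ramp element or a vertex, and so satisfies all letters.
- Position $3d$ is $p_2$ or some $(\ell,y,1)$, and so satisfies $H\sqcap\neg B$.
- Position $3d+2$ is a vertex, and so satisfies $B\sqcap(\neg E\sqcup\Gamma)$ by Lemma 5.3.

The guard therefore holds at every entry point. If one of them satisfied $\chi$, some vertex would satisfy $E\sqcap X$. That vertex would belong to $G$, contrary to Step 2, which holds for every $g\in G$. So Test 3 fails, a contradiction.

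The sketch is independent of $v$, and $\mathcal A_v$ is computable from $v$. This proves the theorem. □

**Corollary 5.7** (No computable size bound). *Let $\psi$ be the sketch of Theorem 5.1. For every computable function $f$, there is a pair of examples of some size $n$ such that, under the empty TBox:*

1. *a single concept name fits the examples;*
2. *some completion of $\psi$ fits the examples;*
3. *every fitting completion has a filler of size greater than $f(n)$.*

*Proof.* The name $\mathit{Pos}$ fits every instance of the reduction. Suppose that every solvable instance had fillers of size at most $f(n)$. There are finitely many such fillers, and entailment in $\mathcal{ALC}$ is decidable. Trying them all would decide the word problem of $G$. □

*Remark 5.8.* The argument for $v\neq1$ uses nothing about the syntax of $X$ and $Y$, so allowing extra symbols in fillers does not help. The one negated assertion can also be avoided. Replace it by $\mathit{Neg}(a^-)$ and use the TBox $\{\mathit{Pos}\sqcap\mathit{Neg}\sqsubseteq\bot\}$. The same proof applies within the models of this TBox.

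## 6 CONCLUSION AND FUTURE WORK

Under the strong open-world semantics, the size bound in concept sketching can be computed from the input when there is one subconcept hole or the examples are tree-shaped. With two holes and acyclic examples, it cannot. Paths that meet in the positive example let a hole be evaluated at several depths, and the negative example forces the two fillers to exclude each other. Together these effects encode the word problem. Consequently, no sound learner for this setting can both find a completion whenever one exists and always terminate.

Two limits remain. First, the proof needs the negative example to entail the negation, so it makes no claim about the weak semantics. Second, the fixed sketch is large, since it contains a group presentation, and its holes lie deep. We do not know the least hole depth at which strong sketch fitting becomes undecidable.

## References

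F. Baader and P. Narendran. Unification of concept terms in description logics. *J. Symb. Comput.*, 31(3):277–305, 2001.

F. Baader, I. Horrocks, C. Lutz, and U. Sattler. *An Introduction to Description Logic*. Cambridge University Press, 2017.

P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

W. W. Boone. The word problem. *Ann. of Math.*, 70(2):207–265, 1959.

V. Chvátal and L. Lovász. Every directed graph has a semi-kernel. In *Hypergraph Seminar*, volume 411 of *Lecture Notes in Mathematics*, page 175. Springer, 1974.

P. L. Erdős and L. Soukup. Quasi-kernels and quasi-sinks in infinite graphs. *Discrete Math.*, 309(10):3040–3048, 2009.

N. Fanizzi, C. d'Amato, and F. Esposito. DL-FOIL concept learning in description logics. In *Proc. ILP'08*, 2008.

M. Funk, J. C. Jung, C. Lutz, H. Pulcini, and F. Wolter. Learning description logic concepts: When can positive and negative examples be separated? In *Proc. IJCAI'19*, 2019.

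J. C. Jung, C. Lutz, H. Pulcini, and F. Wolter. Separating data examples by description logic concepts with restricted signatures. In *Proc. KR'21*, 2021. arXiv:2107.05285.

J. C. Jung, C. Lutz, H. Pulcini, and F. Wolter. Logical separability of labeled data examples under ontologies. *Artif. Intell.*, 313, 2022. arXiv:2007.01610.

J. Lehmann and P. Hitzler. Concept learning in description logics using refinement operators. *Mach. Learn.*, 78(1-2):203–250, 2010.

S. Lutz, D. Neider, and R. Roy. Specification sketching for linear temporal logic. In *Proc. ATVA'23*, 2023.

P. S. Novikov. On the algorithmic unsolvability of the word problem in group theory. *Trudy Mat. Inst. Steklov.*, 44, 1955.

C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

P. Pawlowski. Unification for modal logic K is undecidable. A short note. arXiv:2612.01898, 2026.

B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. SAT-based PAC learning of description logic concepts. In *Proc. IJCAI'23*, 2023.

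F. Wolter and M. Zakharyaschev. Undecidability of the unification and admissibility problems for modal and description logics. *ACM Trans. Comput. Log.*, 9(4), 2008.

J. Wu, C. Lu, R. A. Schmidt, and Y. Zhao. Concept sketching for description logics. In *Proc. UAI'26*, PMLR 337:7468–7483, 2026.

## A PROOF OF HARDNESS IN THEOREMS 4.1 AND 4.2

We reduce from SUCCINCT 3SAT, which is NExpTime-complete [Papadimitriou, 1994, Chapter 20]. The input is a circuit that maps a clause index to three literals. Each literal is coded by a sign bit and an $m$-bit variable index. The question is whether the resulting formula is satisfiable.

**Construction.** Use the sketch $\exists r.\forall r.{?^0_1}$ and the empty TBox. Concept names $V_0,\dots,V_m$ code a literal at each element, with $V_0$ giving the sign.

Introduce a concept name for each input and gate of the circuit. Let $O_{ij}$ be the name for output bit $j$ of literal $i$. Let $C^+$ be the conjunction of the gate equations, the concepts $\exists r.F_i$ for $i=1,2,3$, and, for all $i$ and $j$,

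$$\bigl(O_{ij}\sqcap\forall r.(\neg F_i\sqcup\forall r.V_j)\bigr)\ \sqcup\ \bigl(\neg O_{ij}\sqcap\forall r.(\neg F_i\sqcup\forall r.\neg V_j)\bigr).$$

Thus an element of $C^+$ selects a clause. For each $i$ it has successors in $F_i$, and all their successors code the $i$-th literal of the clause.

Let $C^-=\forall r.W$, where $W$ is the conjunction of $\exists r.V_0$, $\exists r.\neg V_0$, and $\forall r.V_j\sqcup\forall r.\neg V_j$ for $1\le j\le m$. The successors of an element of $W$ code exactly the two literals of one variable.

The positive example asserts $C^+(a)$, and the negative example asserts $C^-(a)$. Both are tree-shaped.

**Forward direction.** Given a satisfying assignment, fill the hole with the disjunction of the codes of the true literals. Every clause has a true literal, so $C^+$ entails the completed sketch. Every variable has a false literal, so $C^-$ entails its negation.

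**Reverse direction.** Let $X$ be a fitting filler. Call a literal *certain* if every element that codes it, in every interpretation, satisfies $X$.

Two complementary literals cannot both be certain. Otherwise, take a root with one successor, whose two successors code these literals. The root satisfies both $C^-$ and $\exists r.\forall r.X$.

Every clause contains a certain literal. Otherwise, for each $i$, choose an element $y_i$ that codes literal $i$ of the clause and fails $X$. Add a new root that selects the clause and has three new successors. Let the $i$-th successor satisfy only $F_i$ and have $y_i$ as its only successor. The root satisfies $C^+$ and fails $\exists r.\forall r.X$.

The certain literals therefore extend to a satisfying assignment. □
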